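# VON NEUMANN'S THEOREM UNDER FINITE-DIMENSIONAL CONVEX CONSTRAINTS: A DICHOTOMY FOR ALTERNATING RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating projections between two intersecting subsets of a real Hilbert space. Each is obtained from an arbitrary closed affine subspace by requiring finitely many continuous affine functionals to take values in a closed convex set. When these convex sets range over an o-minimal structure on the real field, convergence is always strong if and only if the structure is polynomially bounded. Thus strong convergence survives all finite-dimensional semialgebraic convex constraints, including linear matrix inequalities, with no regularity assumption. It can fail when each subspace carries one constraint given by the exponential cone in $\mathbb R^3$. The positive part is proved for cyclic resolvents of convex functions of a similar form that have a common minimizer, with step sizes in a compact subinterval of $(0,\infty)$ and summable errors. Both parts follow from a necessary and sufficient condition for families of finite-dimensional cones that contain the half-line and are closed under products.

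*2020 Mathematics Subject Classification.* 47J25, 47H05, 90C25, 03C64.

*Key words and phrases.* Alternating projections, resolvent operator, strong convergence, semialgebraic set, o-minimal structure, exponential cone.

## 1. Introduction

Suppose that two closed convex subsets $K_1,K_2$ of a real Hilbert space $H$ have a point in common. The classical way to look for such a point is to form the alternating projections

$$x_{2n+1}=P_{K_1}x_{2n},\qquad x_{2n+2}=P_{K_2}x_{2n+1},\qquad n\ge 0. \tag{1}$$

For subspaces, $(x_n)$ converges strongly by a theorem of von Neumann, which Halperin [13] and Sakai [18] extended to several subspaces. For general sets the convergence is weak (Bregman [8]) and need not be strong (Hundal [14]; see also [3, 16]). Bauschke, Combettes and Reich [2] proved weak convergence for the resolvents of two maximal monotone operators whose composition has a fixed point.

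One response to Hundal's example is to change the method. Boikanyo and Moroşanu [5] insert an anchor with vanishing weights into each step and obtain strong convergence for arbitrary maximal monotone operators with a common zero. This leaves the question of when such a change is needed. Known sufficient conditions for the unmodified method involve compactness, interior points or bounded regularity [1], central symmetry [9], or lattice structure [7]. Polyhedral cones given by finitely many inequalities reduce to finite dimensions [4]. Borwein, Li and Yao [6] obtained rates for convex polynomial inequalities in $\mathbb R^n$.

Our aim is to answer the question for the sets

$$K=\{x\in M: Lx\in D\}, \tag{2}$$

where $M$ is a closed affine subspace of any dimension and codimension, $L:H\to\mathbb R^d$ is continuous and affine, and $D\subset\mathbb R^d$ is closed and convex. A typical example is the solution set of a linear operator equation together with a linear matrix inequality on finitely many moments of the unknown. Such sets need not be symmetric, and a pair of them need not be boundedly regular.

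More generally, we consider proper lower semicontinuous functions

$$f(x)=q(x)+\varphi(Lx)\quad (x\in M),\qquad f(x)=+\infty\quad(x\notin M), \tag{3}$$

where $M$ is an affine subspace, $q$ is a convex quadratic function on $M$, $L:M\to\mathbb R^d$ is affine, and $\varphi$ is proper, convex and lower semicontinuous. For $f_1,\dots,f_p$ we write $A_i=\partial f_i$ and $J^{A}_\beta=(I+\beta A)^{-1}$, and study the process

$$x_n=J^{A_{i(n)}}_{\beta_n}(x_{n-1}+e_n),\qquad i(n)\equiv n \pmod p,\quad n\ge1, \tag{4}$$

under the conditions

$$F:=\bigcap_{i=1}^p A_i^{-1}(0)\ne\emptyset,\qquad 0<\beta\le\beta_n\le\beta'<\infty,\qquad \sum_{n=1}^\infty\|e_n\|<\infty. \tag{5}$$

For $p=2$ this is the inexact method of alternating resolvents.

The main result is Theorem 10. If the functions $\varphi$ are definable in a polynomially bounded o-minimal structure, for instance if they are semialgebraic, then (4) converges strongly under (5). In every other o-minimal structure on the real field, strong convergence already fails for (1) with two sets (2). This contrasts with the finite-dimensional theory of gradient trajectories, which applies in all o-minimal structures (Kurdyka [15]).

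The deciding property is whether a convex cone contains certain configurations that we call ramps. Their absence gives strong convergence (Theorem 6), and their presence gives a counterexample (Theorem 7). Neither result assumes definability. Polynomial boundedness rules ramps out (Theorem 9).

Several ideas come from earlier work. Bounding a squared displacement by the loss of squared norm, using steps of least loss, is due to Sakai [18] in the linear case. Lemma 1 is an approximate form of the cone factorizations of Gouveia, Parrilo and Thomas [12]. As in [14, 16], our counterexample follows a succession of quarter circles. Theorem 9 was suggested by van den Dries's results on the value group and residue field of power bounded structures [10], although our proof does not use them.

## 2. Preliminary Results

We write $\langle\cdot,\cdot\rangle$ for the inner product of $H$, $\gamma\cdot y$ for that of $\mathbb R^m$, and $\mathbb R_+=[0,\infty)$. Unless stated otherwise, a *cone* is a closed convex cone in some $\mathbb R^m$. Its dual is $C^*=\{\gamma:\gamma\cdot y\ge0\text{ for all }y\in C\}$.

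An *$(N,\varepsilon)$-ramp* in $C$ consists of $\gamma_0,\dots,\gamma_N\in C^*$ and $y_0,\dots,y_N\in C$ such that

$$|\gamma_j\cdot y_k-(k-j)|\le\varepsilon\qquad\text{for }0\le j\le k\le N. \tag{6}$$

We say that $C$ *has ramps* if it contains an $(N,\varepsilon)$-ramp for every $N$ and every $\varepsilon>0$. Otherwise $C$ is *ramp-free*.

A function on a real affine space is *convex quadratic* if, after a choice of origin, it is the sum of an affine function and $\frac12a(v,v)$, with $a$ bilinear, symmetric and positive semidefinite. A proper lower semicontinuous function $f$ on $H$ is *of type $C$* if

$$f(x)=\min\{Q(v): v\in M,\ \pi v=x,\ Lv\in C\}.$$

Here $M$ is a real affine space, $\pi:M\to H$ and $L:M\to\mathbb R^m$ are affine, and $Q$ is convex quadratic. The minimum must be attained when the constraints can be met, and is $+\infty$ otherwise. Such a function is convex, and its type is unaffected by translation or by adding a continuous affine function.

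If $D$ is a cone, the indicator function of a nonempty set (2) is of type $D$. The function (3) is of type $C_\varphi$, the closed cone generated by $\operatorname{epi}\varphi\times\{1\}$: take $v=(x,t)$, $Q(v)=q(x)+t$ and the constraint $(Lx,t,1)\in C_\varphi$.

**Lemma 1.** *Let $f$ be of type $C$, with $f(0)=0=\min f$. There are a subspace $W\subset\mathbb R^{m+1}$ and a map $Y:\operatorname{dom}f\to(C\times\mathbb R_+)\cap W$ with the following property. Whenever $\zeta\in\partial f(x)$, there is $\gamma\in((C\times\mathbb R_+)\cap W)^*$ such that*

$$|\langle\zeta,x-z\rangle-\gamma\cdot Y(z)|\le3f(x)+f(z)\qquad\text{for all }z\in\operatorname{dom}f.$$

*Proof.* Choose an optimal $v_z$ for each $z\in\operatorname{dom}f$, and take $v_0$ as the origin of $M$. Then $\pi$ is linear and $Q(v)=\frac12a(v,v)+\lambda(v)$ with $\lambda$ linear. On the convex set $S=\{v:Lv\in C\}$, which contains $0$, we have $Q\ge0$ and hence $\lambda\ge0$. Put $W=\operatorname{span}\{(Lv,1):v\in M\}$ and $Y(z)=(Lv_z,1)$.

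The point $v_x$ minimizes $Q-\langle\zeta,\pi(\cdot)\rangle$ on $S$. Therefore the affine function

$$s(v)=a(v_x,v-v_x)+\lambda(v-v_x)-\langle\zeta,\pi v-x\rangle$$

is nonnegative on $S$. Since $S$ is invariant under translation by the kernel of the linear part of $L$, the function $s$ is constant along that kernel. Thus $s(v)=\gamma\cdot(Lv,1)$ for some $\gamma$.

A point of $(C\times\mathbb R_+)\cap W$ with positive last coordinate is a positive multiple of some $(Lv,1)$ with $v\in S$. Such points are dense in this cone, as one sees by adding small multiples of $Y(0)$. So $\gamma$ belongs to its dual. Finally,

$$|\langle\zeta,x-z\rangle-s(v_z)|\le\tfrac32a(v_x,v_x)+\tfrac12a(v_z,v_z)+\lambda(v_x)+\lambda(v_z)\le3f(x)+f(z).\qquad\square$$

The next lemma is the main estimate. Given points $x_0,\dots,x_n$ of a Hilbert space, $y_0,\dots,y_n\in C$, $\gamma_1,\dots,\gamma_n\in C^*$ and $\delta_1,\dots,\delta_n\ge0$, write

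$$\rho_{ab}=\|x_a-x_b\|^2,\qquad \gamma_{ab}=\sum_{a<j\le b}\gamma_j,\qquad\delta_{ab}=\sum_{a<j\le b}\delta_j\qquad(a\le b).$$

We call these data a *chain over $C$* if

$$\rho_{j-1,j}\le\delta_j\quad(1\le j\le n),\qquad |\rho_{ab}-\gamma_{ab}\cdot y_b|\le\delta_{ab}\quad(0\le a\le b\le n). \tag{7}$$

The restriction of a chain to an interval of indices is again a chain.

**Lemma 2.** *If $C$ is ramp-free, there is a constant $\Lambda$, depending only on $C$, such that $\rho_{0n}\le\Lambda\delta_{0n}$ for every chain over $C$.*

*Proof.* We use induction on the dimension $r$ of the affine hull of $y_0,\dots,y_n$. If $r=0$, then

$$\rho_{0n}\le\delta_{0n}+\sum_j\gamma_j\cdot y_j\le3\delta_{0n}.$$

Suppose that $\Lambda'\ge1$ works in dimensions less than $r$, and that no constant works in dimension $r$. We shall show that $C$ has ramps. For a chain of dimension $r$ put $\mu_{ab}=\gamma_{ab}\cdot y_n$. Like $\delta_{ab}$, this is a nonnegative additive function of the interval $[a,b]$.

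*Step 1: lowering the dimension.* Let $J$ be an interval of indices, $\Gamma\in\mathbb R^m$ and $0\le\omega\le1/(2\Lambda')$. Assume that

$$\Gamma\cdot(y_n-y_k)>0,\qquad \Gamma\cdot(y_l-y_k)\le\omega\,\Gamma\cdot(y_n-y_k)\qquad(k,l\in J).$$

We claim that

$$\rho_{ab}\le2\Lambda'(\delta_{ab}+\omega\mu_{ab})\qquad\text{for }a\le b\text{ in }J. \tag{8}$$

Choose $\theta_k\in[0,\omega]$ so that $y_k'=(1-\theta_k)y_k+\theta_ky_n$ satisfies $\Gamma\cdot y'_k=\max_{l\in J}\Gamma\cdot y_l$. The points $y'_k$ belong to $C$ and to the original affine hull, and they lie in a hyperplane that misses $y_n$. Their affine hull therefore has dimension less than $r$.

Let $R\ge0$ be the least number such that $\rho_{ab}\le R(\delta_{ab}+\omega\mu_{ab})$ throughout $J$. It is finite because $\rho_{ab}\le(b-a)\delta_{ab}$. We have

$$|\rho_{ab}-\gamma_{ab}\cdot y'_b|\le\delta_{ab}+\omega\mu_{ab}+\omega\rho_{ab}\le(1+\omega R)(\delta_{ab}+\omega\mu_{ab}).$$

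So the $y'_k$ give a chain on $J$, with the right-hand side in place of $\delta_{ab}$. The induction hypothesis, applied to its restrictions, yields $R\le\Lambda'(1+\omega R)$. Hence $R\le2\Lambda'$, which is (8).

*Step 2: finding a suitable $\Gamma$.* Put $\eta=1/(48\Lambda')$ and let $0<\sigma\le\eta$. Take a chain of dimension $r$ with $\rho_{0n}>(1+8\sigma^{-2})\delta_{0n}$. Then $\mu_{0n}>8\sigma^{-2}\delta_{0n}$.

Divide $[0,n]$ into consecutive intervals as follows. The interval starting at $a$ ends at the first $c>a$ with $2\rho_{ac}>\mu_{ac}$, or at $n$ if there is no such $c$. In the latter case $2\rho_{an}\le\mu_{an}\le\rho_{an}+\delta_{an}$, so $\mu_{an}\le2\delta_{an}$.

By additivity, one of the intervals satisfies $\mu_{ac}>8\sigma^{-2}\delta_{ac}$, and it must be of the first kind. We may multiply the $x_k$ by a positive number, and the $\gamma_j,\delta_j$ by its square. Thus we may assume that

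$$\mu_{ac}=8,\qquad\rho_{ac}>4,\qquad\delta_{ac}\le\sigma^2,\qquad\mu_{ab}\ge2\rho_{ab}\quad(a\le b<c).$$

Within $[a,c]$ every step has length at most $\sigma$, and (7) gives

$$|\gamma_{ij}\cdot y_k-(\rho_{ik}-\rho_{jk})|\le2\sigma^2\qquad(a\le i\le j\le k\le c). \tag{9}$$

Let $b$ be the first index after $a$ with $\|x_b-x_a\|\ge1$. Then $\|x_b-x_a\|\le1+\sigma$ and $b<c$. Let $b'\le c$ be the first index after $b$ with $\|x_{b'}-x_b\|\ge\eta$. It exists because $\|x_c-x_b\|>1-\sigma$.

Put $\Gamma=\gamma_{ab}$. For $b\le k\le b'$ we have $\|x_k-x_b\|\le2\eta$ and, by (9),

$$|\Gamma\cdot y_k-\rho_{ab}-2\langle x_b-x_a,x_k-x_b\rangle|\le2\sigma^2. \tag{10}$$

Since $\Gamma\cdot y_n=\mu_{ab}\ge2\rho_{ab}$ and $\rho_{ab}\ge1$, it follows that $\Gamma\cdot(y_n-y_k)\ge1/2$ for these $k$.

Let $[i,j]\subset[b,b']$, and let $d\le4\eta$ be the diameter of $\{x_i,\dots,x_j\}$. If $d\ge\sigma$, then by (10) the numbers $\Gamma\cdot y_k$, $i\le k\le j$, differ by at most $2(1+\sigma)d+4\sigma^2\le3d$. Step 1 applies with $\omega=6d$ and gives $d^2\le2\Lambda'(\sigma^2+6d\mu_{ij})$. Whether or not $d\ge\sigma$, we obtain

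$$\|x_i-x_j\|\le2\Lambda'\sigma+12\Lambda'\mu_{ij}\qquad(b\le i\le j\le b'). \tag{11}$$

*Step 3: passing to the limit.* For $t\in[0,8]$ let $k(t)$ be the largest $k\in[b,b']$ with $\mu_{bk}\le t$. If $k(s)<k(t)$, then $\mu_{k(s)+1,k(t)}\le t-s$. Hence (11) gives

$$\|x_{k(t)}-x_{k(s)}\|\le(2\Lambda'+1)\sigma+12\Lambda'|t-s|.$$

Also $k(8)=b'$ and $\|x_{k(0)}-x_b\|\le2\Lambda'\sigma$.

Carry out this construction for a sequence $\sigma\to0$, and fix a free ultrafilter. In the Hilbert space ultraproduct, the vectors $x_{k(t)}-x_b$ define a Lipschitz curve $X(t)$ with $\|X(8)-X(0)\|\ge\eta$. A Lipschitz curve in a Hilbert space is the integral of its derivative, so $X'(t_0)=v\ne0$ for some $t_0\in(0,8)$.

Given $N$ and $\varepsilon>0$, take $h>0$ small and set $t_j=t_0+jh$ and $s_j=t_j-\varepsilon h$. By (9), for $0\le j\le l\le N$ the ultralimit of $\gamma_{k(s_j)k(t_j)}\cdot y_{k(t_l)}$ equals

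$$\|X(s_j)-X(t_l)\|^2-\|X(t_j)-X(t_l)\|^2=2\varepsilon h^2\|v\|^2\Big(l-j+\frac\varepsilon2+o(1)\Big)\qquad(h\to0).$$

Fix $h$ so that all the terms $o(1)$ are less than $\varepsilon/4$ in absolute value. For a suitable member of the sequence, the vectors $\gamma_{k(s_j)k(t_j)}/(2\varepsilon h^2\|v\|^2)$ and $y_{k(t_l)}$ then form an $(N,\varepsilon)$-ramp. Thus $C$ has ramps, a contradiction. $\square$

**Remark 3.** If all $y_k$ lie in a subspace $W$, Lemma 2 holds with the same $\Lambda$ when the $\gamma_j$ only belong to $(C\cap W)^*$. This dual is the closure of $C^*+W^\perp$. We can therefore replace the $\gamma_j$ by elements of $C^*$ at the cost of an arbitrarily small increase of the $\delta_j$.

We now recall some terminology from [11]. An *o-minimal structure on the real field* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its definable subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is; for a function taking the value $+\infty$ we use the epigraph.

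The structure is *polynomially bounded* if every definable function $(0,\infty)\to\mathbb R$ is $O(t^k)$ at infinity for some $k$. The semialgebraic sets and the globally subanalytic sets form such structures, and they remain so when all real powers are adjoined [11].

**Lemma 4** (Miller [17])**.** *If an o-minimal structure on the real field is not polynomially bounded, then the exponential function is definable in it.*

**Lemma 5.** *Consider a family of functions $\Phi:(0,\infty)\to\mathbb R$, depending on finitely many real parameters and definable as a family in a polynomially bounded o-minimal structure. There are an integer $k_0$ and a constant $c_0$ such that each $\Phi$ has an exceptional set of at most $k_0$ points with the following property. If $0<r\le r'$ and $[r/2,2r']$ contains no exceptional point, then*

$$|\Phi(r')-\Phi(r)|\le c_0\big(|\Phi(r)-\Phi(r/2)|+|\Phi(2r')-\Phi(r')|\big).$$

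*Proof.* By the monotonicity theorem and uniform finiteness [11], we can choose exceptional sets of bounded size so that, on each complementary interval, $\Phi$ is $C^1$, the sign of $\Phi'$ is constant (possibly zero), and $g(r)=r|\Phi'(r)|$ is monotone.

For $S>0$, consider all members $\Phi$ and all intervals $[u,v]$ on which $\Phi$ is $C^1$, $\Phi'$ has no zero, and

$$|\Phi(v)-\Phi(u)|\le S\min_{[u,v]}g.$$

Let $T(S)$ be the supremum of the ratios $v/u$, or $1$ if there are none. Since $|\Phi(v)-\Phi(u)|=\int_u^vg(r)\,dr/r$, we have $T(S)\le e^S$. So $T$ is a finite definable function, and we can fix $S$ with $T(S)<e^{S/2}$.

Now take a complementary interval on which $\Phi'\neq0$. On any subinterval $[u,v]$ with $\log(v/u)=S/2$,

$$\tfrac S2\max_{[u,v]} g\ge|\Phi(v)-\Phi(u)|>S\min_{[u,v]} g.$$

Thus the monotone function $g$ changes by a factor of at least $2$ on every such subinterval. Summing a geometric series gives $|\Phi(r')-\Phi(r)|\le S\max\{g(r),g(r')\}$. If $g$ is nonincreasing, then $g(r)\log2\le|\Phi(r)-\Phi(r/2)|$. If it is nondecreasing, then $g(r')\log 2\le|\Phi(2r')-\Phi(r')|$. We may take $c_0=S/\log2$. $\square$

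## 3. Main Results

We first prove strong convergence in the absence of ramps.

**Theorem 6.** *Let $f_i$ be of type $C_i$ for $1\le i\le p$, and suppose that $C=\prod_i(C_i\times\mathbb R_+)$ is ramp-free. Under conditions (5), every sequence generated by (4) converges strongly to a point of $F$. If all $e_n$ vanish, then*

$$\|x_n-x_k\|^2\le c\,\big(\|x_k-z\|^2-\|x_n-z\|^2\big)\qquad(z\in F,\ 0\le k\le n), \tag{12}$$

*where $c$ depends only on $C_1,\dots,C_p$ and $\beta'/\beta$.*

*Proof.* Assume first that all $e_n$ vanish. In proving (12) we may take $z=0$ and $f_i(0)=0$. After a cyclic relabelling, we may also take $k=0$.

For $n\ge1$ and $1\le i\le p$, let $x_{n,i}=x_{(n-1)p+i}$, let $\beta_{n,i}$ be the corresponding step size, and put

$$\xi_{n,i}=x_{(n-1)p+i-1}-x_{n,i}\in\beta_{n,i}\,\partial f_i(x_{n,i}).$$

Write $X_n=x_{np}$ and $E_n=\|X_{n-1}\|^2-\|X_n\|^2$. Then

$$E_n=\sum_i\big(\|\xi_{n,i}\|^2+2\langle\xi_{n,i},x_{n,i}\rangle\big)\ge\sum_i\big(\|\xi_{n,i}\|^2+2\beta_{n,i}f_i(x_{n,i})\big). \tag{13}$$

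In particular $\sum_n E_n<\infty$ and $\sum_i\|\xi_{n,i}\|\le\sqrt{pE_n}$. For all $n,k\ge1$,

$$\|X_{n-1}-X_k\|^2-\|X_n-X_k\|^2=\sum_i\Big(\|\xi_{n,i}\|^2+2\langle\xi_{n,i},x_{n,i}-x_{k,i}\rangle+2\langle\xi_{n,i},x_{k,i}-X_k\rangle\Big).$$

The last terms contribute at most $2p\sqrt{E_nE_k}$ in absolute value. To the middle terms we apply Lemma 1, which supplies $W_i$ and $Y_i$. Put $W=\prod_iW_i$ and $y_k=(Y_i(x_{k,i}))_i\in C\cap W$. Using (13), we obtain $\gamma_n\in(C\cap W)^*$, independent of $k$, such that

$$\Big|\|X_{n-1}-X_k\|^2-\|X_n-X_k\|^2-\gamma_n\cdot y_k\Big|\le\kappa(E_n+E_k),\qquad\kappa=4+p+\beta'/\beta. \tag{14}$$

Let $n_0=1$, and let $n_{l+1}$ be the first $n>n_l$ with $E_n\le E_{n_l}$. It exists because $E_n\to0$, and because the sequence is stationary once some $E_n$ vanishes. We have $E_{n_l}\le E_n$ for $1\le n<n_{l+1}$.

Summing (14) with $k=n_b$ over $n_a<n\le n_b$ gives

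$$\Big|\|X_{n_a}-X_{n_b}\|^2-\sum_{n_a<n\le n_b}\gamma_n\cdot y_{n_b}\Big|\le2\kappa\sum_{n_a<n\le n_b}E_n. \tag{15}$$

Summing it with $k=n_l$ over $n_l<n\le j$, and using $\gamma_n\cdot y_k\ge0$, gives

$$\|X_j-X_{n_l}\|^2\le2\kappa\sum_{n_l<n\le j}E_n\qquad(n_l\le j<n_{l+1}). \tag{16}$$

Since $\|X_n-X_{n-1}\|^2\le pE_n$, it follows that

$$\|X_{n_{l+1}}-X_{n_l}\|^2\le4\kappa\sum_{n_l<n\le n_{l+1}}E_n=:\delta_{l+1}.$$

Together with (15), this shows that the points $X_{n_l}$ and $y_{n_l}$, with the $\gamma_n$ summed over the same blocks, satisfy (7). Lemma 2 and Remark 3 yield

$$\|X_1-X_{n_l}\|^2\le4\kappa\Lambda\big(\|X_1\|^2-\|X_{n_l}\|^2\big).$$

Now put $E=\|x_0\|^2-\|x_n\|^2$. If $n<p$, then $\|x_n-x_0\|^2\le pE$. Otherwise choose $j,l$ with $jp\le n<(j+1)p$ and $n_l\le j<n_{l+1}$. The successive squared distances along $x_0,X_1,X_{n_l},X_j,x_n$ are at most $pE$, $4\kappa\Lambda E$, $2\kappa E$ and $pE$. This proves (12).

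Since $\|x_n-z\|$ is nonincreasing, (12) shows that $(x_n)$ is a Cauchy sequence. Its limit lies in $F$, because $(x_{n-1}-x_n)/\beta_n\to0$ and the $A_i$ have closed graphs.

With summable errors, the exact process started from $x_k$ at time $k$ stays within $\sum_{n>k}\|e_n\|$ of the inexact one, by nonexpansivity. Letting $k\to\infty$, we see that $(x_n)$ is again a Cauchy sequence, with limit in the closed set $F$. $\square$

We turn to the converse.

**Theorem 7.** *Suppose that the cone $C\subset\mathbb R^m$ has ramps. Then there are a separable Hilbert space $H$, closed linear subspaces $M_1,M_2$ and bounded linear maps $L_1,L_2:H\to\mathbb R^m$ such that, for some starting point, the alternating projections between the sets $K_i=M_i\cap L_i^{-1}(C)$ do not converge strongly.*

*Proof.* Put $N_i=2^{i+5}$ for $i\ge1$. Enumerate the pairs $(i,k)$ with $0\le k<N_i$ lexicographically as $l=0,1,2,\dots$, and identify each pair with its number. We call $i$ the *stage* of $l$ and put $\theta_l=N_i^{-2}$, so that $\sum_l\theta_l=1/32$. Let $H_0$ have the orthonormal basis $\{b_i\}_{i\ge1}\cup\{g_l\}_{l\ge0}$.

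*Step 1: the test vectors.* For $0\le k\le N_i$ define the orthogonal unit vectors

$$u_{i,k}=\frac{(N_i-k)b_i+kb_{i+1}}{R_{i,k}},\qquad t_{i,k}=\frac{-kb_i+(N_i-k)b_{i+1}}{R_{i,k}},$$

where $R_{i,k}^2=(N_i-k)^2+k^2$. Then $u_{i,N_i}=b_{i+1}=u_{i+1,0}$ and

$$\langle t_{i,j},u_{i,k}\rangle=\frac{N_i(k-j)}{R_{i,j}R_{i,k}}. \tag{17}$$

In particular $u_{l+1}=(1-h_l^2)^{1/2}u_l+h_lt_l$, where $0<h_l\le2/N_i$ in stage $i$. The vectors $z_l=u_l+\theta_lg_l$ tend weakly to $0$ and satisfy

$$1\le\|z_l\|\le2,\qquad\|z_{l+1}-z_l-h_lt_l\|\le6\theta_l. \tag{18}$$

*Step 2: the constraints.* We choose $\gamma_{i,j}\in C^*$ and $y_{i,k}\in C$ by recursion on $i$. Let $G_i\ge1$ bound the norms of the $\gamma$'s of all earlier stages, and put $\varepsilon_i=2^{-i-1}G_i^{-1}N_{i+1}^{-5}$. By (17), positive multiples of the members of a sufficiently accurate ramp satisfy

$$|\gamma_{i,j}\cdot y_{i,k}-\langle t_{i,j},u_{i,k}\rangle|\le\varepsilon_i\qquad(0\le j\le k\le N_i). \tag{19}$$

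Dividing all $y_{i,k}$ by a large number and multiplying all $\gamma_{i,j}$ by it, we also arrange that $\|y_{i,k}\|\le\varepsilon_i$.

For $\iota=1,2$ define a linear map $B_\iota:H_0\to\mathbb R^m$ as follows. For each $i\equiv\iota\pmod 2$ put

$$\theta_lB_\iota g_l=\begin{cases}y_l&\text{if $l$ is in stage } i,\\ \langle u_l,b_{i+1}\rangle\,y_{i,N_i}&\text{if $l$ is in stage } i+1,\end{cases}$$

and let $B_\iota$ vanish on the remaining basis vectors. It is bounded, because $\sum_l\|B_\iota g_l\|\le\sum_i2N_{i+1}^3\varepsilon_i<\infty$. Moreover $B_1z_l,B_2z_l\in C$ for every $l$.

Let $j$ now be an index in stage $i$, let $\iota\equiv i\pmod2$, and put $w_j=B_\iota^*\gamma_j$. For $l\ge j$ consider $d_{jl}=\langle w_j-t_j,z_l\rangle$. If $l$ is in stage $i$, then $|d_{jl}|\le\varepsilon_i$ by (19). The same bound holds in stage $i+1$, where $\langle t_j,z_l\rangle=\langle u_l,b_{i+1}\rangle\langle t_j,u_{i,N_i}\rangle$. Any later $l$ is in stage $i'$ or $i'+1$ for some $i'\ge i+2$ of the same parity as $i$. There $\langle t_j,z_l\rangle=0$, so $|d_{jl}|\le G_{i'}\varepsilon_{i'}$.

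Consequently $r_j=\sum_{l\ge j}\theta_l^{-1}d_{jl}g_l$ satisfies

$$\|r_j\|\le\sum_{i'\ge i}2N_{i'+1}^3G_{i'}\varepsilon_{i'}\le\theta_j.$$

Setting $v_j=w_j-t_j-r_j$, we have

$$t_j=w_j-v_j-r_j,\qquad\langle v_j,z_l\rangle=0\quad(l\ge j). \tag{20}$$

Starting with $n_{-1}=1$, choose numbers $\omega_j>0$ and integers $n_j>n_{j-1}$ in the order $\omega_0,n_0,\omega_1,n_1,\dots$, so that

$$2\omega_j\|v_j\|n_{j-1}\le2^{-j}\theta_j,\qquad\big(\|w_j\|+\|v_j\|+\omega_j^{-1}\big)n_j^{-1/2}\le\theta_j. \tag{21}$$

The operator $T:H_0\to\ell^2$ given by $Tx=(\omega_j\langle v_j,x\rangle)_{j\ge0}$ is bounded. By (20) and (21),

$$n_l\|Tz_l\|\le\theta_l. \tag{22}$$

In $H=H_0\oplus\ell^2$ let

$$K_1=\{(x,0):B_1x\in C\},\qquad K_2=\{(x,Tx):B_2x\in C\}.$$

These closed convex cones have the required form.

*Step 3: the orbit.* Let $x_0=z_0/\|z_0\|$, so that $(x_0,0)\in K_1$. Write the alternating projections as

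$$(x_n',Tx_n')=P_{K_2}(x_n,0),\qquad(x_{n+1},0)=P_{K_1}(x'_n,Tx'_n).$$

All iterates have norm at most $1$. The step lengths are nonincreasing and their squares sum to at most $1$. Hence $\|x_n-x_n'\|$ and $\|Tx_n'\|$ are at most $n^{-1/2}$.

One of $\langle w_j,x_n\rangle$ and $\langle w_j,x_n'\rangle$ is nonnegative, because $\gamma_j\in C^*$. Also $|\langle v_j,x_n\rangle|\le(\|v_j\|+\omega_j^{-1})n^{-1/2}$. Thus (20) and (21) give $\langle t_j,x_{n_j}\rangle\ge-2\theta_j$, and by (18),

$$\langle x_{n_j},z_{j+1}\rangle\ge\langle x_{n_j},z_j\rangle-8\theta_j. \tag{23}$$

The projection onto a closed convex cone $K$ satisfies $\langle P_Kw,z\rangle\ge\langle w,z\rangle$ for $z\in K$. Using $(z_l,Tz_l)\in K_2$ and $(z_l,0)\in K_1$, we get

$$\langle x_{n+1},z_l\rangle\ge\langle x_n,z_l\rangle-\|Tz_l\|.$$

Together with (22) and (23), this yields

$$\langle x_{n_j},z_j\rangle\ge1-9\sum_l\theta_l>\frac12\qquad\text{for all }j.$$

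Since $z_j\rightharpoonup0$, the sequence $(x_n)$ does not converge strongly. $\square$

Theorems 6 and 7 together give a characterization.

**Corollary 8.** *Let $\mathcal C$ be a family of cones that contains $\mathbb R_+$ and is closed under finite Cartesian products. The following are equivalent.*

(a) *Every member of $\mathcal C$ is ramp-free.*

(b) *In every Hilbert space, (4) converges strongly whenever (5) holds and each $f_i$ is of a type belonging to $\mathcal C$.*

(c) *In every Hilbert space, (1) converges strongly whenever $K_1,K_2$ are intersecting sets of the form (2) with $D\in\mathcal C$.*

We next verify (a) for a large class of cones.

**Theorem 9.** *Every cone $C\subset\mathbb R^m$ that is definable in a polynomially bounded o-minimal structure is ramp-free.*

*Proof.* Write $U=[-1,1]^m$. Let $k_0,c_0$ be given by Lemma 5 for the definable family

$$\Phi(r)=\inf\big(\{w\}\cup\{t\cdot y: y\in C,\ s\cdot y=1,\ y\in PU+[-r,r]v\}\big). \tag{24}$$

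Its parameters are $w\in\mathbb R$, $t\in C^*$, $s,v\in\mathbb R^m$ and an $m\times m$ matrix $P$. By Ramsey's theorem, choose $N$ so that every colouring of the $(m+1)$-element subsets of $\{1,\dots,N\}$ with $2^m$ colours has a homogeneous set of $2m+2k_0+2$ elements.

Suppose that $C$ has ramps, and take an $(N,1/\nu)$-ramp for each $\nu\ge1$. The vectors, matrices and convex sets below depend on $\nu$, which we suppress. The symbol $\lim$ denotes the limit in $\nu$ along a fixed free ultrafilter.

*Step 1: an invariant.* Put $t=\gamma_0$ and $s=\gamma_0-\gamma_1$. By (6), for $1\le l\le k\le N$,

$$t\cdot y_k\to k,\qquad s\cdot y_k\to1,\qquad(\gamma_l-t+ls)\cdot y_k\to0. \tag{25}$$

For a sequence $Z$ of compact convex sets symmetric about $0$, define

$$\tau_\nu(Z)=\inf\big(\{N\}\cup\{t\cdot y:y\in C\cap Z,\ s\cdot y=1\}\big),\qquad\tau(Z)=\inf_{c>0}\lim\tau_\nu(cZ).$$

These numbers lie in $[0,N]$. If $Z\subset cZ'$ with $c$ independent of $\nu$, then $\tau(Z)\ge\tau(Z')$.

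Let $Z_l=\operatorname{conv}\{\pm y_k:l\le k\le N\}$ for $1\le l\le N$. We claim that $\tau(Z_l)=l$. The point $y_l/(s\cdot y_l)$ shows that $\tau(Z_l)\le l$. Conversely, fix $c$. If $y\in C\cap cZ_l$ and $s\cdot y=1$, then (25) gives $0\le\gamma_l\cdot y=t\cdot y-l+o(1)$, uniformly in $y$. This proves the claim.

*Step 2: reduction to one parameter.* Let $V_i$ be the span of the first $i$ coordinate vectors, with $V_0=\{0\}$. For $1\le l_1<\dots<l_m\le N$ put

$$Z(l_1,\dots,l_m)=\sum_{i=1}^m(Z_{l_i}\cap V_i).$$

This set lies between $Z_{l_m}$ and $mZ_{l_1}$. Therefore

$$l_1\le\tau(Z(l_1,\dots,l_m))\le l_m. \tag{26}$$

Given $n_0<\dots<n_m$, the tuples obtained by deleting $n_{i-1}$ and by deleting $n_i$ differ only in position $i$. Colour $\{n_0,\dots,n_m\}$ by the set of those $i\in\{1,\dots,m\}$ for which these two tuples give different values of $\tau$. Take a homogeneous set $I$ of the size chosen above.

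Its colour is nonempty. Otherwise $\tau$ would be constant on increasing $m$-tuples from $I$, since any two are connected by changes of one entry. By (26), however, the first $m$ and the last $m$ elements of $I$ give different values.

Choose $i$ in this colour. Fix the first $i-1$ entries at the bottom of $I$ and the last $m-i$ entries at the top. Let the $i$th entry run through $K=2k_0+3$ remaining elements $j_1<\dots<j_K$. If $Z'$ is the sum of the fixed summands, then the numbers

$$\alpha_h=\tau\big(Z'+(Z_{j_h}\cap V_i)\big),\qquad1\le h\le K,$$

are pairwise distinct.

Let $a_h$ be the maximum of the $i$th coordinate on $Z_{j_h}\cap V_i$, and let $v\in Z_{j_1}\cap V_i$ attain $a_1$. Put $r_h=a_h/a_1$, or $r_h=0$ if $a_1=0$. Then $1\ge r_1\ge\dots\ge r_K\ge0$. Every $z\in Z_{j_h}\cap V_i$ has $i$th coordinate $\theta a_1$ for some $|\theta|\le r_h$, and every such $\theta$ occurs. Moreover

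$$z-\theta v\in2Z_{j_1}\cap V_{i-1}\subset2Z'.$$

So each of $Z'+(Z_{j_h}\cap V_i)$ and $Z'+[-r_h,r_h]v$ is contained in three times the other.

Choose $P$ with $Z'\subset PU\subset mZ'$. For its nonzero columns one can take vectors of $Z'$ forming a basis of $\operatorname{span}Z'$ of maximal volume. We conclude that

$$\alpha_h=\tau\big(PU+[-r_h,r_h]v\big).$$

*Step 3: the contradiction.* Choose $\eta>0$ so that $(2+4c_0)\eta$ is smaller than the distance between any two of the $\alpha_h$. For $c>0$ put $\Phi_\nu(r)=\tau_\nu(cPU+[-r,r]v)$, $r\ge0$. This function is nonincreasing and belongs to the family (24). If $c$ is large enough, then for every $h$,

$$\alpha_h\le\lim\Phi_\nu(4cr_h)\le\lim\Phi_\nu(cr_h)<\alpha_h+\eta.$$

Hence there is $\nu$ such that $|\Phi_\nu-\alpha_h|<\eta$ on $[cr_h,4cr_h]$ for every $h$. These intervals must be pairwise disjoint. In particular $r_h>0$ for $h<K$.

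The $k_0+1$ intervals $[cr_{h+1},4cr_h]$ with $h=1,3,\dots,2k_0+1$ are also disjoint, so one contains no exceptional point of $\Phi_\nu$. Lemma 5, with $r=2cr_{h+1}$ and $r'=2cr_h$, gives $|\alpha_{h+1}-\alpha_h|\le(2+4c_0)\eta$. This contradicts the choice of $\eta$. $\square$

We can now prove the dichotomy.

**Theorem 10.** *For an o-minimal structure on the real field, the following are equivalent.*

(a) *The structure is polynomially bounded.*

(b) *In every Hilbert space, if $f_1,\dots,f_p$ are proper lower semicontinuous functions of the form (3) with definable $\varphi$, and (5) holds, then every sequence (4) converges strongly to a point of $F$.*

(c) *In every Hilbert space, if $K_1,K_2$ are intersecting sets of the form (2) with definable $D$, then every sequence (1) converges strongly.*

*In particular, (b) and (c) hold for semialgebraic $\varphi$ and $D$. There is a pair of intersecting sets (2), both with $D$ equal to the exponential cone in $\mathbb R^3$, for which strong convergence fails.*

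*Proof.* Assume (a). If the $\varphi_i$ are definable, so is $\prod_i(C_{\varphi_i}\times\mathbb R_+)$. Theorems 9 and 6 give (b). Applying (b) to indicator functions gives (c).

Up to a linear change of coordinates, the exponential cone is

$$C_{\exp}=\overline{\{(t,h,s): s>0,\ h\ge se^{-t/s}\}}.$$

For $\lambda>0$ put

$$y_k=(\lambda k,e^{-\lambda k},1)\in C_{\exp},\qquad\gamma_j=\lambda^{-1}(1,e^{\lambda j},-\lambda j-1).$$

The inequality $e^{\lambda j-t}\ge1+\lambda j-t$ shows that $\gamma_j\in C_{\exp}^*$. For $j\le k$, the number

$$\gamma_j\cdot y_k=k-j+\lambda^{-1}\big(e^{-\lambda(k-j)}-1\big)$$

is within $1/\lambda$ of $k-j$. So $C_{\exp}$ has ramps, and Theorem 7 gives the last assertion. If (a) fails, this cone is definable by Lemma 4, so (c) fails. $\square$

For constant step sizes, a common minimizer is not needed. For the present class of operators, the following turns the weak convergence result of [2] into strong convergence.

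**Corollary 11.** *Let $f_1,\dots,f_p$ be proper lower semicontinuous functions of the form (3), with all $\varphi$ definable in one polynomially bounded o-minimal structure. Let $\lambda_1,\dots,\lambda_p>0$ and $S=J^{A_p}_{\lambda_p}\cdots J^{A_1}_{\lambda_1}$. If $S$ has a fixed point, then $(S^nx)$ converges strongly to a fixed point for every $x\in H$.*

*Proof.* Let $z_0$ be a fixed point and $z_i=J^{A_i}_{\lambda_i}z_{i-1}$, so that $z_p=z_0$. Put

$$\tilde f_i(x)=f_i(x+z_i)-\lambda_i^{-1}\langle z_{i-1}-z_i,x\rangle.$$

This function has the same type as $f_i$ and is minimized at $0$. The resolvent of $\partial\tilde f_i$ with parameter $\lambda_i$ is $x\mapsto J^{A_i}_{\lambda_i}(x+z_{i-1})-z_i$. By Theorems 9 and 6, $S^nx-z_0$ converges strongly. The limit of $S^nx$ is fixed because $S$ is continuous. $\square$

**Remark 12.** The constraints must be finite-dimensional, even when they are of second order. The proof of Theorem 7 applies unchanged to a closed convex cone in a Hilbert space. Consider the second-order cone

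$$\{(w,t,s)\in\ell^2\times\mathbb R_+^2:\|w\|^2\le ts\},$$

and let $w_k$ be the sum of the first $k$ unit vectors. Then $y_k=(w_k,k,1)$ lies in the cone, $\gamma_j=(-2w_j,1,j)$ lies in its dual, and $\langle\gamma_j,y_k\rangle=k-j$ for $j\le k$. Strong convergence can therefore fail for two subspaces, each cut by one infinite-dimensional second-order cone constraint.

**Remark 13.** The anchored method of [5] applies to all maximal monotone operators with a common zero and selects the one nearest to the anchor. Our results concern subdifferentials, and the limit in Theorem 6 need not be the point of $F$ nearest to $x_0$. If strong convergence alone is wanted, Theorem 10 shows that under (5) no anchor is needed for functions (3) with polynomially bounded definable data. With one exponential cone constraint on each side, the unmodified method no longer guarantees it.
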